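# Near-linear formulations of stochastic dominance and multi-level CVaR constraints with finite-precision probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many risk-averse optimization models evaluate a random outcome with $n$ scenarios at $m$ thresholds or confidence levels. Examples include second-order stochastic dominance constraints, mixtures of conditional value-at-risk (CVaR), and piecewise linear expected utility. Their standard linear programming formulations have size of order $nm$. We show that if the scenario probabilities have a common denominator $N$, then all of these models have exact formulations of size $O((n+m)\log(n+m)\log 2N)$. Benchmarks, levels and utility coefficients may be arbitrary real numbers. For real probabilities, $N$ can be replaced by the number of distinct event probabilities, at the cost of one more logarithmic factor. For simultaneous CVaR constraints with variable right-hand sides and $m$ of order $n$, we prove that the linear dependence on the number of bits is optimal up to logarithmic factors, as long as that number is at most $n$. For multivariate risk constraints the reduction applies to each scalarization vector. We also obtain a formulation of size $O(n\log^3 n)$ for the single-machine completion time polytope with polynomially bounded integer processing times.

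**Keywords:** conditional value-at-risk; stochastic dominance; Kusuoka representation; extended formulations; sorting networks; multivariate risk constraints

---

## 1. Introduction

Conditional value-at-risk owes much of its popularity to the linear representation of Rockafellar and Uryasev (2000), which uses one shortfall variable per scenario. Richer risk preferences need many copies of this representation. A second-order stochastic dominance (SSD) constraint needs one for each realization of the benchmark (Dentcheva and Ruszczyński, 2003). A risk measure given by a Kusuoka (2001) representation needs one for each confidence level (see, e.g., Li et al., 2022). A piecewise linear utility function needs one for each breakpoint. In each case, $n+m$ data points produce a linear program of size $nm$.

This growth is particularly costly in the framework of Noyan and Rudolf (2013). They compare random vectors through CVaR inequalities at several confidence levels, imposed for every vector in a scalarization polytope. Each scalarization vector then carries its own block of variables. Their analysis also points to the role of the probabilities. They show that SSD is equivalent to the CVaR inequalities at the levels in $\mathcal Q$, the set of nonzero event probabilities. This set has $n$ elements when scenarios are equally likely, but it can have exponentially many otherwise.

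Several approaches address the size of these models. Luedtke (2008) gives an SSD formulation with $O(n+m)$ rows, which still has $nm$ nonnegative variables. Cut generation methods (Rudolf and Ruszczyński, 2008; Küçükyavuz and Noyan, 2016) and first-order methods (Abad and Iyengar, 2015) avoid writing down the full program.

The closest earlier work is the sorting network formulation of the permutahedron by Goemans (2015), extended by Kaibel and Pashkovich (2011). For equally likely scenarios, CVaR is a linear function of the sorted outcomes. Their method therefore models SSD and multi-level CVaR constraints in size $O(n\log n+m)$. With unequal probabilities the necessary symmetry is lost. Restoring it by replicating scenarios costs order $N\log N$ for a common denominator $N$, which is exponential in the number of bits. Moreover, even for equal probabilities, sorting does not linearize expected utility, because the position of a threshold among the outcomes is unknown.

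In this paper we show that one bit of precision in the probabilities costs only one sorting network. The construction rests on the following observation. Sort a list and replace consecutive pairs by their averages. This halves the total shortfall below a threshold exactly, provided that the threshold belongs to the list. We use the shortened list as the carry in a binary addition, and reinsert the thresholds at every step. Repeated merging and halving is familiar from quantile summaries (Munro and Paterson, 1980) and fractional cascading (Chazelle and Guibas, 1986). What matters here is that the procedure loses no information at the thresholds, and that it remains valid when each comparison is relaxed to linear inequalities.

Our contributions are the following.

- For probabilities with common denominator $N$, we model the expected shortfalls at $m$ ordered thresholds by an exact linear system of size $O((n+m)\log(n+m)\log 2N)$. Both the outcomes and the thresholds may be decision variables.
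- For arbitrary real probabilities we obtain size $O((n+m)\log^2(n+m)\log(|\mathcal Q|+1))$. The set $\mathcal Q$ thus enters only through the logarithm of its cardinality.
- We derive the same bounds for SSD constraints, multi-level and mixed CVaR constraints, and concave piecewise linear expected utility. For a polyhedral Kusuoka set, only the size of its description is added.
- For rational probabilities, we model the CVaR of a sum of two independent outcomes without listing the joint scenarios. The same argument applies to the completion time polytope with integer processing times.
- For simultaneous CVaR constraints with variable right-hand sides, we prove a worst-case lower bound of $\Omega(nb/\log n)$ with $2n$ scenarios, $n$ levels and $b$-bit probabilities, where $30\log n\le b\le n$. This matches the upper bound within a factor $O(\log^2 n)$.

Section 2 collects definitions and known facts, and Section 3 contains the main construction. Section 4 applies it to univariate and multivariate risk constraints. The lower bound is proved in Section 5, and Section 6 concludes.

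## 2. Basic concepts and known results

Larger outcomes are preferred throughout. We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max(u,0)$, and logarithms are to base 2. The random variable $X$ has realizations $x_1,\dots,x_n$, which are decision variables, and fixed positive probabilities $p_1,\dots,p_n$. For $S\subset[n]$ we write $p(S)=\sum_{i\in S}p_i$, and we let $\mathcal Q=\{p(S):\emptyset\ne S\subset[n]\}$.

**2.1 Shortfall, CVaR, and stochastic dominance.** We use the following standard notions.

- The *expected shortfall* of $X$ below $\eta$ is $F_{2,X}(\eta)=\sum_i p_i[\eta-x_i]_+$.
- The *conditional value-at-risk* at level $\alpha\in(0,1]$ is
$$\mathrm{CVaR}_\alpha(X)=\max_{\eta\in\mathbb R}\left\{\eta-\frac1\alpha F_{2,X}(\eta)\right\}.\tag{1}$$
The maximum is attained at every $\eta$ with $\mathbb P(X<\eta)\le\alpha\le\mathbb P(X\le\eta)$. In particular, it is attained at the lower $\alpha$-quantile $\mathrm{VaR}_\alpha(X)$, which is nondecreasing in $\alpha$.
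- The variable $X$ *dominates* $Y$ *in the second order with tolerance* $\iota\ge0$ if $F_{2,X}(\eta)\le F_{2,Y}(\eta)+\iota$ for all $\eta$. Ordinary SSD is the case $\iota=0$.

**2.2 Formulations and the shortfall cone.** A *formulation* of a polyhedron $P$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $P$. Its *size* is the total number of variables, constraints and nonzero coefficients.

**Definition 2.1** *For a weight vector $\mathbf a\in\mathbb R^n_+$ and an integer $m\ge1$, the* shortfall cone *is*
$$K(\mathbf a,m)=\Big\{(\mathbf x,\mathbf y,\mathbf t)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m:\ y_1\le\dots\le y_m,\ \ t_j\ge\sum_{i=1}^n a_i[y_j-x_i]_+\ \text{ for all }j\in[m]\Big\}.$$

The usual formulation of this cone has a variable for every pair $(i,j)$. The next fact follows directly from the definition.

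**Observation 2.1** *Let $\mathbf a=\sum_h\lambda_h\mathbf a^h$ with $\lambda_h>0$ and $\mathbf a^h\in\mathbb R_+^n$. Then $(\mathbf x,\mathbf y,\mathbf t)\in K(\mathbf a,m)$ if and only if $\mathbf t=\sum_h\lambda_h\mathbf t^h$ for some vectors $\mathbf t^h$ with $(\mathbf x,\mathbf y,\mathbf t^h)\in K(\mathbf a^h,m)$.*

**2.3 Sorting networks.** A sorting network is a fixed sequence of comparators that sorts every input. Each comparator replaces two entries by their minimum and maximum. There are networks with $O(k\log k)$ comparators for $k$ inputs (Ajtai et al., 1983). The following relaxation is due to Goemans (2015); see also Kaibel and Pashkovich (2011). We include a proof of the properties that we need.

**Lemma 2.1** *For every $k\ge1$ there is a cone $\mathcal S_k\subset\mathbb R^k\times\mathbb R^k$ with a homogeneous formulation of size $O(k\log 2k)$ such that the following hold.*

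(i) *If $\mathbf w$ is the nondecreasing rearrangement of $\mathbf v$, then $(\mathbf v,\mathbf w)\in\mathcal S_k$.*

(ii) *If $(\mathbf v,\mathbf w)\in\mathcal S_k$, then $\mathbf w$ is nondecreasing, and $w_1+\dots+w_{|S|}\le\sum_{i\in S}v_i$ for every $S\subset[k]$.*

(iii) *If $(\mathbf v,\mathbf w)\in\mathcal S_k$, then $\sum_i f(v_i)\le\sum_i f(w_i)$ for every convex $f:\mathbb R\to\mathbb R$.*

*Proof.* Take a sorting network with input $\mathbf v$ and output $\mathbf w$. For a comparator with inputs $u,u'$, introduce output variables $u^-,u^+$ subject to
$$u^-+u^+=u+u',\qquad u^-\le u,\qquad u^-\le u'.$$
In addition, require $w_1\le\dots\le w_k$. Running the network exactly gives (i).

Given a set of positions before a comparator, there is an equally large set after it whose sum is no greater. Indeed, if the set contains exactly one of the two inputs, we replace that input by $u^-$, and otherwise we keep the same positions. Since $\mathbf w$ is nondecreasing, this proves (ii).

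Finally, $u$ and $u'$ lie in $[u^-,u^+]$ and have the same sum as the endpoints. Hence $f(u)+f(u')\le f(u^-)+f(u^+)$, which proves (iii). □

## 3. Main results

We first show how to halve a list while retaining its shortfalls at selected thresholds. We then formulate the shortfall cone for integer weights, and finally treat real probabilities.

**3.1 Halving a list.** For a vector $\mathbf v$ of any length, let
$$\Phi(\mathbf v,\eta)=\sum_i[\eta-v_i]_+ .$$
Averaging entries can only decrease shortfall, so in general it leads to an underestimate of risk. The next lemma shows that no underestimate occurs at a threshold that belongs to the list, even under relaxed sorting.

**Lemma 3.1** *Let $(\mathbf v,\mathbf w)\in\mathcal S_{2k}$, and let $z_r=(w_{2r-1}+w_{2r})/2$ for $r\in[k]$. If $\eta$ is a component of $\mathbf v$, then*
$$\Phi(\mathbf v,\eta)\le2\,\Phi(\mathbf z,\eta).\tag{2}$$
*Equality holds if $\mathbf w$ is the nondecreasing rearrangement of $\mathbf v$.*

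*Proof.* Let $S=\{i:v_i<\eta\}$. If $|S|$ is odd, add to $S$ an index $i$ with $v_i=\eta$. Then $|S|=2h$ for some $h\ge0$, and Lemma 2.1(ii) gives
$$\Phi(\mathbf v,\eta)=\sum_{i\in S}(\eta-v_i)\le\sum_{i=1}^{2h}(\eta-w_i)=2\sum_{r=1}^h(\eta-z_r)\le2\,\Phi(\mathbf z,\eta).$$
By convexity we always have $2\Phi(\mathbf z,\eta)\le\Phi(\mathbf w,\eta)$. If $\mathbf w$ is a rearrangement of $\mathbf v$, this is the reverse of (2). □

**3.2 Integer weights.** Let $\mathbf a\in\mathbb Z^n_+$ have sum $N\ge1$, and let $B=\lfloor\log N\rfloor+1$, so that $N<2^B$. For $s=0,\dots,B-1$, let $I_s$ be the set of indices $i$ for which $2^s$ occurs in the binary expansion of $a_i$. Define integers
$$e_0=0,\qquad e_{s+1}=\left\lceil\frac{e_s+|I_s|}{2}\right\rceil .$$
By induction, $e_s\le n$ and $e_s=\lceil2^{-s}\sum_{r<s}2^r|I_r|\rceil$. Since $\sum_{r<B}2^r|I_r|=N$, we obtain
$$e_B=\lceil N/2^B\rceil=1.\tag{3}$$

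The formulation has $B$ stages, linked by *carry vectors* $\mathbf z^s\in\mathbb R^{m+e_s}$. We start with $\mathbf z^0=\mathbf y$. The input of stage $s$ is the list
$$\mathbf v^s=\big(\mathbf z^s,\ \mathbf y,\ (x_i)_{i\in I_s}\big),$$
to which one more copy of $y_m$ is appended if $e_s+|I_s|$ is odd. This list has length $2(m+e_{s+1})$. Consider the following system, in which $s$ ranges over $0,\dots,B-1$:
$$y_1\le\dots\le y_m,\tag{4}$$
$$(\mathbf v^s,\mathbf w^s)\in\mathcal S_{2(m+e_{s+1})},\qquad 2z^{s+1}_r=w^s_{2r-1}+w^s_{2r}\quad\text{for }r\in[m+e_{s+1}],\tag{5}$$
$$z^B_j\le y_j\le z^B_{j+1}\qquad\text{for }j\in[m],\tag{6}$$
$$t_j\ge2^B\sum_{r=1}^j\big(y_r-z_r^B\big)\qquad\text{for }j\in[m].\tag{7}$$
By (3), the final carry has exactly $m+1$ components, so (6) is well defined.

**Theorem 3.1** *Let $\mathbf a\in\mathbb Z_+^n$ have sum $N\ge1$. The system (4)–(7) yields a homogeneous formulation of $K(\mathbf a,m)$ of size*
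$$O\big((n+m)\log(n+m)\log 2N\big).$$
*The same bound holds for $K(\mathbf p,m)$ whenever $\mathbf p$ is a probability vector with common denominator $N$.*

*Proof.* First consider any solution of (4)–(7), and fix $j\in[m]$. Let
$$\Delta_s=\Phi(\mathbf z^s,y_j)-\Phi(\mathbf y,y_j),$$
so that $\Delta_0=0$. The threshold $y_j$ is a component of every $\mathbf v^s$, and an extra copy of $y_m$ has no shortfall below $y_j$. Lemma 3.1 therefore gives
$$2\Phi(\mathbf z^{s+1},y_j)\ge\Phi(\mathbf z^s,y_j)+\Phi(\mathbf y,y_j)+\sum_{i\in I_s}[y_j-x_i]_+,$$
that is,
$$2\Delta_{s+1}\ge\Delta_s+\sum_{i\in I_s}[y_j-x_i]_+.\tag{8}$$
Multiplying by $2^s$ and summing over $s$, we obtain
$$2^B\Delta_B\ge\sum_{i=1}^na_i[y_j-x_i]_+.\tag{9}$$
By (4) and (6), we have $z^B_r\le y_j$ for $r\le j$ and $z^B_r\ge y_j$ for $r>j$. Consequently,
$$\Delta_B=\sum_{r\le j}(y_j-z^B_r)-\sum_{r\le j}(y_j-y_r)=\sum_{r\le j}(y_r-z^B_r).\tag{10}$$
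Together, (7), (9) and (10) show that $(\mathbf x,\mathbf y,\mathbf t)\in K(\mathbf a,m)$.

Conversely, let $(\mathbf x,\mathbf y,\mathbf t)\in K(\mathbf a,m)$. At each stage, take $\mathbf w^s$ to be the nondecreasing rearrangement of $\mathbf v^s$, and define $\mathbf z^{s+1}$ by (5). Then (4) and (5) hold, and every $\mathbf z^s$ is nondecreasing. By Lemma 3.1, (8) and (9) hold with equality. To verify (6), fix $j$. We prove two claims by induction on $s$:

(a) at least $j$ components of $\mathbf z^s$ are less than or equal to $y_j$;

(b) at most $j-1+e_s$ components of $\mathbf z^s$ are strictly less than $y_j$.

Both hold for $\mathbf z^0=\mathbf y$. If (a) holds for $s$, then at least $2j$ components of $\mathbf v^s$ are at most $y_j$. So are the averages of the first $j$ pairs of $\mathbf w^s$, which gives (a) for $s+1$.

If (b) holds for $s$, then at most $2(j-1)+e_s+|I_s|$ components of $\mathbf v^s$ are less than $y_j$. They form an initial segment of $\mathbf w^s$, and a pair can have an average below $y_j$ only if it meets this segment. The number of such pairs is at most
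$$\left\lceil\frac{2(j-1)+e_s+|I_s|}2\right\rceil=j-1+e_{s+1},$$
which gives (b) for $s+1$.

For $s=B$, claim (a) gives $z^B_j\le y_j$. Claim (b) and (3) give $z^B_{j+1}\ge y_j$. Thus (6) holds, and so does (10). The right-hand side of (7) therefore equals $\sum_ia_i[y_j-x_i]_+$, and (7) is satisfied.

It remains to bound the size. There are $B\le\log 2N$ stages, each involving a list of length at most $2(n+m)$. The sums in (7) can be written with $m$ running-sum variables and $O(m)$ nonzero coefficients. The bound now follows from Lemma 2.1. For the last statement, take $\mathbf a=N\mathbf p$ and rescale $\mathbf t$. □

**Example 3.1** Let $\mathbf x=(1,4)$, $\mathbf a=(1,2)$ and $\mathbf y=(2,5)$, so that $B=2$. Exact sorting produces
$$\mathbf w^0=(1,2,2,5,5,5),\qquad \mathbf z^1=(1.5,\,3.5,\,5),$$
$$\mathbf w^1=(1.5,\,2,\,3.5,\,4,\,5,\,5),\qquad\mathbf z^2=(1.75,\,3.75,\,5).$$
The right-hand sides of (7) are $4\cdot0.25=1$ and $4\cdot(0.25+1.25)=6$. These are the weighted shortfalls below $2$ and $5$.

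**Remark 3.1** Apart from the scale factor in (7), all coefficients belong to $\{0,\pm1,\pm2\}$, and no bounds on the outcomes are needed. The networks of Ajtai et al. (1983) have large constants. Those of Batcher (1968) have small constants and add one factor of $\log(n+m)$ to the bound.

**3.3 Real probabilities.** If $\mathbf p$ has common denominator $N$, then $|\mathcal Q|\le N$. We now show that a small set $\mathcal Q$ suffices on its own, without any rationality assumption. The proof starts from a maximal family with distinct subset sums, a standard device in additive combinatorics (see Tao and Vu, 2006). Such a family represents all probabilities with coefficients $0$ and $\pm1$. The main task is to remove the negative coefficients, so that Observation 2.1 applies.

**Lemma 3.2** *For every positive probability vector $\mathbf p\in\mathbb R^n$ there is an integer $r$ with $1\le r\le\log(|\mathcal Q|+1)$ such that $\mathbf p$ is a nonnegative combination of at most $5r$ vectors with entries in $\{0,1,\dots,4r^2-1\}$.*

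*Proof.* Assume that $p_1\le\dots\le p_n$. Scan the indices in increasing order, starting with $D=\emptyset$. Add $i$ to $D$ unless $p_i$ is a combination, with coefficients in $\{-1,0,1\}$, of the numbers $p_k$ already selected. Let $r$ be the final cardinality of $D$. Since $1\in D$, we have $r\ge1$.

Distinct subsets of $D$ have distinct probabilities, since otherwise the largest index in their symmetric difference would not have been selected. Hence $2^r\le|\mathcal Q|+1$. With $D_i=D\cap[i]$, every $i\in[n]$ has a representation
$$p_i=\sum_{k\in D_i}\varepsilon_{ik}p_k,\qquad\varepsilon_{ik}\in\{-1,0,1\}.$$

Let $M=4r^2$. For $k\in D$, let $\tau_k$ be the integer power of $M$ satisfying $2r\tau_k\le p_k<2rM\tau_k$. Write $p_k=\kappa_k\tau_k+\theta_k$, where $\kappa_k\le2rM-1$ is a nonnegative integer and $0\le\theta_k<\tau_k$. Then
$$p_i=\sum_{k\in D_i}\Big((\varepsilon_{ik}+1)\theta_k+(\tau_k-\theta_k)\Big)+v_i,\qquad\text{where }\ v_i=\sum_{k\in D_i}(\varepsilon_{ik}\kappa_k-1)\tau_k.\tag{11}$$
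As a vector indexed by $i$, the first sum is a nonnegative combination of $2r$ vectors with entries in $\{0,1,2\}$. Each of its terms equals $\tau_k+\varepsilon_{ik}\theta_k$, which is at most $2\tau_k\le p_k/r\le p_i/r$. It follows that $v_i\ge0$.

Let $f_1<\dots<f_q$ be the distinct exponents of the powers $\tau_k$, so that $q\le r$. Each $v_i$ is a nonnegative integer multiple of $M^{f_1}$. Taking finite base-$M$ expansions, we can write $\mathbf v=\sum_{f\ge f_1}M^f\mathbf d^f$ with digit vectors $\mathbf d^f\in\{0,\dots,M-1\}^n$. We claim that at most $3r$ distinct nonzero digit vectors occur.

Fix $h\in[q]$, and let $u_i$ be the sum of those terms of $v_i$ in (11) for which $\tau_k\le M^{f_h}$. Then
$$|u_i|\le r\cdot2rM\cdot M^{f_h}<M^{f_h+2}.$$
If $h<q$, then $v_i-u_i$ is an integer multiple of $M^{f_{h+1}}$. Hence the digits of $v_i$ in the positions $f_h+2\le f<f_{h+1}$ all equal $0$ if $u_i\ge0$, and all equal $M-1$ if $u_i<0$. The digit vectors in these positions therefore coincide. If $h=q$, then $v_i=u_i$, so all digits in positions $f\ge f_q+2$ vanish.

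Thus each $h$ accounts for at most three digit vectors: those in positions $f_h$ and $f_h+1$, and one for the gap that follows. Collecting equal digit vectors and using (11) completes the proof. □

**Theorem 3.2** *For every positive probability vector $\mathbf p\in\mathbb R^n$, the cone $K(\mathbf p,m)$ has a formulation of size*
$$O\big((n+m)\log(n+m)\,\log(2n)\,\log(|\mathcal Q|+1)\big).$$

*Proof.* In Lemma 3.2 we have $r\le n$, because $|\mathcal Q|+1\le2^n$. Each of the integer vectors in the lemma therefore has sum at most $4n^3$. Discard zero terms, apply Theorem 3.1 to each remaining vector, and combine the formulations by Observation 2.1. □

**Remark 3.2** For generic real probabilities we have $|\mathcal Q|=2^n-1$, and Theorem 3.2 gives no improvement over $nm$. High accuracy is nevertheless inexpensive. Given $\epsilon\in(0,1]$, put $\delta=\epsilon\min_ip_i$ and $a_i=\lceil p_i/\delta\rceil$. Then $\mathbf p\le\delta\mathbf a\le(1+\epsilon)\mathbf p$, so
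$$K((1+\epsilon)\mathbf p,m)\subset K(\delta\mathbf a,m)\subset K(\mathbf p,m).$$
By Theorem 3.1, the middle cone has a formulation of size $O((n+m)\log(n+m)\log(2/\delta))$.

## 4. Linear programming formulations of risk constraints

Let $T(\mathbf p,m)$ denote the smallest size of a formulation of $K(\mathbf p,m)$. It is at least $n+m$, and it is bounded above by Theorems 3.1 and 3.2. The formulations below are exact in the outcome variables. They can therefore be combined with any objective and any further constraints, including integrality.

**4.1 Univariate constraints.** We begin with the models mentioned in the introduction. Since larger outcomes are preferred, coherent risk measures are concave, and their Kusuoka representations take the form of an infimum.

**Theorem 4.1** *Let $0<\alpha_1\le\dots\le\alpha_m\le1$. Each of the conditions (i)–(iii) has a formulation of size $O(T(\mathbf p,m))$, in which $\mathbf x$, $\boldsymbol\gamma$ and $\tau$ may all be variables.*

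(i) *$X$ dominates a given benchmark $Y$ with $m$ realizations in the second order, with a given tolerance $\iota\ge0$.*

(ii) *$\mathrm{CVaR}_{\alpha_j}(X)\ge\gamma_j$ for all $j\in[m]$.*

(iii) *$\mathbb E\,u(X)\ge\tau$, where $u:\mathbb R\to\mathbb R$ is concave and piecewise linear with $m$ breakpoints.*

*Moreover, let $\mathcal M=\{\boldsymbol\mu\ge0:A\boldsymbol\mu\ge\mathbf g\}$ be a nonempty set of probability vectors in $\mathbb R^m$, described by a system of size $\sigma$. Then the following condition has a formulation of size $O(T(\mathbf p,m)+\sigma)$.*

(iv) *$\min_{\boldsymbol\mu\in\mathcal M}\sum_j\mu_j\mathrm{CVaR}_{\alpha_j}(X)\ge\tau$.*

*Proof.* In each case we impose $(\mathbf x,\mathbf y,\mathbf t)\in K(\mathbf p,m)$ together with a few more constraints.

For (i), fix $\mathbf y$ at the ordered realizations of $Y$. The function $F_{2,X}-F_{2,Y}$ is nondecreasing to the left of $y_1$, convex between consecutive realizations, and nonincreasing to the right of $y_m$. Its maximum is thus attained at some $y_j$, as in Dentcheva and Ruszczyński (2003). It suffices to add $t_j\le F_{2,Y}(y_j)+\iota$ for $j\in[m]$.

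For (ii), let $\mathbf y$ vary and add $\gamma_j\le y_j-t_j/\alpha_j$. By (1), these constraints imply the CVaR inequalities. Conversely, if the CVaR inequalities hold, take $y_j=\mathrm{VaR}_{\alpha_j}(X)$ and $t_j=F_{2,X}(y_j)$. These thresholds are ordered, as required.

For (iii), write $u(v)=u_0+\lambda_0v-\sum_j\lambda_j[y_j-v]_+$, where $\mathbf y$ lists the breakpoints and $\lambda_1,\dots,\lambda_m\ge0$. Add the constraint $u_0+\lambda_0\sum_ip_ix_i-\sum_j\lambda_jt_j\ge\tau$.

Since $\mathcal M\subset\mathbb R^m_+$, condition (iv) holds if and only if some $\boldsymbol\gamma$ satisfies both (ii) and $\min_{\boldsymbol\mu\in\mathcal M}\boldsymbol\mu^T\boldsymbol\gamma\ge\tau$. By linear programming duality, the last inequality holds if and only if there is a vector $\boldsymbol\pi\ge0$ with $A^T\boldsymbol\pi\le\boldsymbol\gamma$ and $\mathbf g^T\boldsymbol\pi\ge\tau$. □

A mixed CVaR constraint is the case of (iv) in which $\mathcal M$ is a single point, so that $\sigma=O(m)$.

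**Remark 4.1** Part (iii) is of interest already for equal probabilities, where the size is $O((n+m)\log(n+m)\log 2n)$. No formulation that treats each scenario separately can achieve this for all $u$. A generic polygon with $m$ vertices requires $\Omega(\sqrt m)$ inequalities (Fiorini et al., 2012), and hence so does the hypograph of a generic $u$. Separate copies of this hypograph therefore cost $\Omega(n\sqrt m)$.

**4.2 Independent components.** The thresholds in the shortfall cone must be ordered. This requirement can be dropped when only a rationally weighted sum of the shortfalls is needed.

**Theorem 4.2** *Let $\mathbf p\in\mathbb R^n$ and $\mathbf p'\in\mathbb R^{n'}$ be probability vectors with common denominators $N$ and $N'$, respectively. The set of all $(\mathbf x,\mathbf x',\tau)$ satisfying*
$$\tau\ge\sum_{i=1}^n\sum_{j=1}^{n'}p_ip'_j[x'_j-x_i]_+\tag{12}$$
*has a homogeneous formulation of size $O((n+n')\log(n+n')\log 2N\,\log 2N')$. The same size bound holds for the constraint $\mathrm{CVaR}_\alpha(X+X')\ge\gamma$, where $X$ and $X'$ are independent, have probabilities $\mathbf p$ and $\mathbf p'$, and have variable realizations.*

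*Proof.* Let $J_s$ be the set of indices $j$ for which $2^s$ occurs in the binary expansion of $N'p'_j$. The right-hand side of (12) equals
$$\frac1{N'}\sum_s2^s\sum_{j\in J_s}F_{2,X}(x'_j).$$
For each nonempty $J_s$, impose
$$\big((x'_j)_{j\in J_s},\mathbf y^s\big)\in\mathcal S_{|J_s|},\qquad(\mathbf x,\mathbf y^s,\mathbf t^s)\in K(\mathbf p,|J_s|).$$
In addition, require $N'\tau\ge\sum_s2^s\sum_jt_j^s$. Since $F_{2,X}$ is convex, Lemma 2.1(iii) shows that these constraints imply (12). For the converse, sort exactly and set $t_j^s=F_{2,X}(y^s_j)$. There are at most $\log 2N'$ nonempty sets $J_s$, so the size bound follows from Theorem 3.1.

For the CVaR constraint, replace $x'_j$ in (12) by $\eta-x'_j$, where $\eta$ is a new variable, and add $\gamma\le\eta-\tau/\alpha$. This is exact by (1). □

Theorem 4.2 also has a consequence for scheduling. The *completion time polytope* is the convex hull of the vectors of job completion times over all orders of $n$ jobs on one machine without idle time. It has a formulation of size $O(n^2)$ due to Wolsey, and one of size $O(n\log n)$ for equal processing times due to Goemans; see Kaibel and Pashkovich (2011).

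**Corollary 4.1** *For $n\ge2$ jobs with positive integer processing times $a_1,\dots,a_n$ of sum $N$, the completion time polytope has a formulation of size $O(n\log n\log^2N)$.*

*Proof.* Let $h$ be the support function of the polytope. Given $\mathbf w$, put $x_j=w_j/a_j$. Each pair of jobs $\{i,j\}$ contributes $a_ia_jx_j$ to the weighted sum of completion times if $j$ is processed later, and $a_ia_jx_i$ otherwise. Sorting by $x_j$ maximizes all these contributions at once. Hence
$$h(\mathbf w)=\sum_ja_j^2x_j+\frac12\sum_{i<j}a_ia_j(x_i+x_j)+\frac12\sum_{i,j}a_ia_j[x_j-x_i]_+ .$$
The first two terms together form one linear function of $n$ variables. By Theorem 4.2, the epigraph $\{(\mathbf w,\tau):\tau\ge h(\mathbf w)\}$ has a homogeneous formulation $A(\mathbf w,\tau,\boldsymbol\xi)\ge0$ of the stated size.

A point $\mathbf q$ lies in the polytope if and only if $\tau-\mathbf q^T\mathbf w\ge0$ for every solution of this system. By Farkas' lemma, this means that $A^T\boldsymbol\lambda=(-\mathbf q,1,\mathbf 0)$ for some $\boldsymbol\lambda\ge0$, which is the required formulation. □

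**4.3 Multivariate constraints.** Let $\mathbf X$ be a $d$-dimensional random vector with $n$ variable realizations and probabilities $\mathbf p$. Let $\mathbf Y$ be a finitely supported benchmark, and let $C\subset\mathbb R^d$ be a polytope. The multivariate CVaR constraint at level $\alpha$ is
$$\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)\ge\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)\qquad\text{for all }\mathbf c\in C.\tag{13}$$
Noyan and Rudolf (2013, Theorem 3.2) prove that $C$ can be replaced in (13) by a finite set $\hat C\subset C$ that depends only on $\mathbf Y$ and $C$. Their cut generation algorithm solves master problems in which $C$ is replaced by smaller finite sets.

**Corollary 4.2** *Let $L=|\hat C|$.*

(i) *If $\mathbf p$ has common denominator $N$, then the constraints (13) at $m$ confidence levels have a joint formulation of size*
$$O\Big(L\big(nd+(n+m)\log(n+m)\log 2N\big)\Big).$$

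(ii) *Suppose that $\mathbf X$ has $d\ge2$ independent components, each with $k\ge2$ equally likely variable realizations, so that $n=k^d$. Then (13) at one level has a formulation of size $O\big(L\,k^{\lceil d/2\rceil}(d\log k)^3\big)$.*

*The same bounds hold for the risk constraints of a master problem with $L$ scalarization vectors.*

*Proof.* For (i), define the realizations of each $\mathbf c^T\mathbf X$ by $n$ linear equations, and apply Theorem 4.1(ii). For (ii), split the criteria into groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Then $\mathbf c^T\mathbf X$ is a sum of two independent variables, each with at most $k^{\lceil d/2\rceil}$ equally likely realizations, and Theorem 4.2 applies. □

The direct formulations use $Lnm$ shortfall variables in case (i) and $Lk^d$ in case (ii).

## 5. A lower bound

We now show that the dependence on precision in Theorem 3.1 cannot be removed. The proof uses the slack factorization of Yannakakis (1991). The notation in this section is independent of that in Section 3.

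**Theorem 5.1** *Suppose that there are $k$ scenarios such that, for any two of them, the larger probability exceeds $2k^2$ times the smaller. Then every formulation of $K(\mathbf p,m)$ has at least $mk/3$ inequalities.*

*Proof.* Let $J$ be the set of these scenarios. For $S\subset J$ and $j\in[m]$, the linear function
$$t_j-\sum_{i\in S}p_i(y_j-x_i)\tag{14}$$
has minimum value $0$ on $K(\mathbf p,m)$. Consider a formulation with $R$ inequalities. By linear programming duality, (14) agrees on the solution set with a combination of the $R$ slacks, with coefficients $\lambda_h(S,j)\ge0$ for $h\in[R]$.

For $U\subset J$ and $l\in[m]$, define a point of $K(\mathbf p,m)$ as follows. Let $x_i=0$ for $i\in U$, and $x_i=1$ otherwise. Let $(y_j,t_j)=(0,0)$ for $j\le l$, and $(y_j,t_j)=(1,p(U))$ for $j>l$. Extend this point to a solution of the formulation, and let $\sigma_h(U,l)\ge0$ be the slack of inequality $h$. Evaluating (14) gives
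$$\sum_{h=1}^R\lambda_h(S,j)\,\sigma_h(U,l)=\begin{cases}p(S\setminus U)&\text{if }j\le l,\\ p(U\setminus S)&\text{if }j>l.\end{cases}\tag{15}$$

Call a pair $(S,U)$ an *edge with label* $i$ if $S=U\cup\{i\}\subset J$ and $i\notin U$. We call $S$ its upper end and $U$ its lower end. There are $k2^{k-1}$ edges. Define the *load* of inequality $h$ on such an edge by
$$\omega_h(S,U)=\frac1{p_i}\sum_{j=1}^m\lambda_h(S,j)\,\sigma_h(U,j).$$
By (15), the loads on each edge sum to $m$. It therefore suffices to show that the total load of each inequality is at most $3\cdot2^{k-1}$.

Fix $h$ and omit it from the notation. Say that an edge $(S,U)$ is *active at* $j$ if $\lambda(S,j)\sigma(U,j)>0$. The zero entries in (15) have two consequences.

- On an edge, $\lambda(S,j)\sigma(U,l)>0$ forces $j\le l$. So if two edges with a common upper end, or a common lower end, are active at $j$ and $j'$, then $j=j'$. In particular, an edge is active at no more than one index, and its load is at most $1$.
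- The right-hand side of (15) vanishes when $S=U$. So no set is both the upper end of an active edge and the lower end of an active edge.

Call an edge *strong* if its load is at least $1/k$. We claim that each strong edge has an end at which its label has the largest probability among all incident strong edges.

Suppose that this fails for a strong edge $(S,U)$ with label $i$. Then there are strong edges $(S,U')$ and $(S',U)$ whose labels $i'$ and $i''$ satisfy $p_{i'},p_{i''}>2k^2p_i$. All three edges are active at the same index $j$. Moreover, $S'\setminus U'=\{i',i''\}$. Using (15), we obtain
$$\frac{p_{i'}p_{i''}}{k^2}\le\lambda(S,j)\sigma(U',j)\cdot\lambda(S',j)\sigma(U,j)=\lambda(S,j)\sigma(U,j)\cdot\lambda(S',j)\sigma(U',j)\le p_i(p_{i'}+p_{i''}).$$
Dividing by $p_{i'}p_{i''}$ gives $1/k^2\le p_i/p_{i''}+p_i/p_{i'}<1/k^2$. This contradiction proves the claim.

Edges incident to the same set have distinct labels, and these labels have distinct probabilities. The claim thus implies that there are at most $2^k$ strong edges, each with load at most $1$. The remaining edges have total load at most $k2^{k-1}/k=2^{k-1}$. The total is at most $3\cdot2^{k-1}$, as required. □

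The bound carries over to CVaR constraints, even at equally spaced confidence levels.

**Corollary 5.1** *Let $n\ge2$ and $30\log n\le b\le n$. There is a probability space with $2n$ scenarios, whose probabilities have a common denominator of at most $2^b$, with the following property. Every formulation of*
$$\mathrm{CVaR}_{j/(n+1)}(V)\ge\gamma_j\qquad\text{for all }j\in[n],\tag{16}$$
*in which $\boldsymbol\gamma$ and the realizations of $V$ are variables, has at least $nb/(15\log n)$ inequalities.*

*Proof.* Let $k=\lfloor b/(3\log n)\rfloor$. Put $a_i=n^{3(i-1)}$ for $i\le k$, and $a_i=1$ for $k<i\le n$. Let $N=\sum_ia_i\le n^{3k-2}$ and $\mathbf p=\mathbf a/N$. Since $n^3>2k^2$, Theorem 5.1 shows that $K(\mathbf p,n)$ requires at least $nk/3$ inequalities.

Let $V$ take the value $x_i$ with probability $p_i/(n+1)$ for $i\in[n]$, and the value $y_j$ with probability $1/(n+1)$ for $j\in[n]$. A common denominator is $(n+1)N\le n^{3k}\le2^b$. If $\mathbf y$ is nondecreasing, then
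$$\mathbb P(V<y_j)\le \frac{j}{n+1}\le\mathbb P(V\le y_j).$$
Hence $\eta=y_j$ is optimal in (1) at level $j/(n+1)$, and
$$j\,\mathrm{CVaR}_{j/(n+1)}(V)=\sum_{r\le j}y_r-\sum_{i=1}^np_i[y_j-x_i]_+ .$$

Take a formulation of (16) with $R$ inequalities. Add the $n-1$ inequalities that order $\mathbf y$, and the equations $t_j=\sum_{r\le j}y_r-j\gamma_j$. The result is a formulation of $K(\mathbf p,n)$. Therefore
$$R\ge\frac{n(k-3)}3\ge\frac n3\left(\frac b{3\log n}-4\right)\ge\frac{nb}{15\log n},$$
where the last step uses $b\ge30\log n$. □

For the same constraints, Theorems 3.1 and 4.1 give a formulation of size $O(nb\log n)$. The two bounds differ by a factor of $O(\log^2n)$. Since $|\mathcal Q|\le2^b$ in this example, it also shows that the factor $\log(|\mathcal Q|+1)$ in Theorem 3.2 is needed in the worst case, up to powers of $\log n$.

## 6. Conclusion and future research

We have shown that exact linear models of stochastic dominance, multi-level CVaR and piecewise linear expected utility do not need a variable for each pair of a scenario and a threshold. When the probabilities have a polynomially bounded common denominator, size $O((n+m)\log^2(n+m))$ suffices. For simultaneous CVaR constraints with variable right-hand sides and a number of levels of order $n$, the worst-case size with $b$-bit probabilities is $nb$ up to logarithmic factors, throughout the range $30\log n\le b\le n$.

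Several questions remain. Our lower bound uses probabilities of very different magnitudes, so it does not determine the exact complexity for generic real probabilities of comparable size. In the multivariate setting we have reduced the cost of each scalarization vector, but not the number of such vectors or the difficulty of finding a violated one. Finally, our results concern the size of formulations, and their performance in solvers has yet to be tested.

## References

Abad, C. and Iyengar, G. (2015). Portfolio selection with multiple spectral risk constraints. *SIAM Journal on Financial Mathematics*, 6(1):467–486.

Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, 3(1):1–19.

Batcher, K. E. (1968). Sorting networks and their applications. In *Proceedings of the AFIPS Spring Joint Computer Conference*, pages 307–314.

Chazelle, B. and Guibas, L. J. (1986). Fractional cascading: I. A data structuring technique. *Algorithmica*, 1:133–162.

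Dentcheva, D. and Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2):548–566.

Fiorini, S., Rothvoß, T., and Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry*, 48(3):658–668.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153(1):5–11.

Kaibel, V. and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*. arXiv:1011.3597.

Küçükyavuz, S. and Noyan, N. (2016). Cut generation for optimization problems with multivariate risk constraints. *Mathematical Programming*, 159(1):165–199.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Li, M., Tong, X., and Xu, H. (2022). Randomization of spectral risk measure and distributional robustness. arXiv:2212.08871.

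Luedtke, J. (2008). New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization*, 19(3):1433–1450.

Munro, J. I. and Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoretical Computer Science*, 12(3):315–323.

Noyan, N. and Rudolf, G. (2013). Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61(4):990–1013. Statement numbers refer to the Optimization Online preprint.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *The Journal of Risk*, 2(3):21–41.

Rudolf, G. and Ruszczyński, A. (2008). Optimization problems with second order stochastic dominance constraints: duality, compact formulations, and cut generation methods. *SIAM Journal on Optimization*, 19(3):1326–1343.

Tao, T. and Vu, V. H. (2006). *Additive Combinatorics*. Cambridge University Press, Cambridge.

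Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
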